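# Metric Fault Tolerant k-Facility Allocation with a Large Common Requirement: Matching Bounds of Order 1/√r

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric *fault tolerant k-facility allocation* (FTKFA), at most $k$ facilities are opened, any number per site, and each city connects to a required number of distinct facilities. We ask whether the problem becomes easier as the required redundancy grows. When all cities have the same requirement $r$, the best ratio known for general $r$ is 4, and the natural relaxation has integrality gap at least 2 for every $r$. For every fixed $r\ge25$ we give a randomized polynomial-time algorithm that never exceeds the budget $k$ and has expected ratio $1+O(1/\sqrt r)$. The order of the error is optimal: every ratio below $1+2r^re^{-r}/r!\approx1+\sqrt{2/(\pi r)}$ is NP-hard. Convergence to 1 needs both equal requirements and multiple facilities per site. With the two requirements $r$ and $r+1$, every ratio below $1+1/e$ is NP-hard, however large $r$ is. With equal requirements and one facility per site, there is again a hardness gap independent of $r$.

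**Key words.** approximation algorithms, fault tolerance, facility location, k-median problem, dependent rounding

**AMS subject classifications.** 68W25, 68Q17, 90B80

## 1. Introduction.

Let $\mathcal F$ be a set of $n_f$ sites and $\mathcal C$ a set of cities, located in a metric space with distance $d$. Several of them may share a location. Each facility opened at site $i$ costs $f_i\ge0$, and city $j$ must be connected to $r_j$ distinct facilities. The FTKFA problem, introduced by Shen and Xu [15], is the integer program

$$
\begin{array}{ll}
\text{minimize}&\sum_i f_iy_i+\sum_{i,j}d(i,j)x_{ij}\\
\text{subject to}&\sum_i y_i\le k,\\
&\forall j:\ \sum_i x_{ij}\ge r_j,\\
&\forall i,j:\ x_{ij}\le y_i,\quad x_{ij},y_i\in\mathbb Z_{\ge0}.
\end{array}\tag{1.1}
$$

Its optimum is denoted by $OPT$. The case $f=0$, $r_j=1$ is the $k$-median problem.

DEFINITION 1.1. *An instance is* $r$-uniform *if $r_j=r$ for all $j$. A randomized algorithm is a* $\lambda$-approximation *if its output is always feasible and has expected cost at most $\lambda\cdot OPT$.*

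Fault tolerance is usually treated as an added difficulty. In (1.1), however, a large requirement makes a single facility a small unit of service, so the problem might approach its linear relaxation. *Does redundancy make the budgeted problem easy?*

The standard gap example suggests that it does not. Take a star with $m$ unit edges, a site of cost zero at every vertex, a city of requirement $r$ at every leaf, and $k=rm-1$. Opening $1/(m-1)$ at the hub and $r-1/(m-1)$ at each leaf costs $m/(m-1)$. An integral solution either leaves the hub empty and is one facility short at some leaf, or is at least two short at the leaves in total. In both cases it pays at least 2. The gap therefore does not shrink with $r$.

We show that the answer is nevertheless yes for equal requirements, and no as soon as requirements may differ by one.

### 1.1. Related work.

Swamy and Shmoys [17] gave a 4-approximation for uniform requirements and one facility per site. It applies to uniform FTKFA after each site is copied $r$ times. Shen and Xu [15] state the ratio 4 for FTKFA with arbitrary requirements. Yan and Chrobak [19] have questioned the dual-fitting analysis in the conference version of that work, and we do not use it. Hajiaghayi et al. [9] obtained a constant ratio for fault tolerant $k$-median with arbitrary requirements. For $k$-median itself, a recent manuscript [13] attains $1+2/e+\varepsilon$, matching the hardness bound of [8, 10].

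Without a budget, Rybicki and Byrka [14] showed that the achievable ratio tends to 1 as the smallest requirement grows, whether or not the requirements are equal. Their algorithm scales up the fractional openings, which a budget forbids.

The work closest to our rounding concerns a different question. Byrka et al. [4] round a fractional $k$-median solution to a fine grid as a preprocessing step, losing a factor 2 on certain clients. The later papers [3, 13] reduce this loss to $1+\varepsilon$. After rescaling, the version in [13] gives a $(1+\varepsilon)$-approximate solution with $k+3$ facilities when $f=0$ and $r$ is even and sufficiently large. What we add is the optimal rate in $r$, opening costs, and the exact budget. The reduction of Li and Svensson [12] for removing surplus facilities is stated for ordinary $k$-median, and its running time is exponential in the inverse accuracy.

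### 1.2. Our technique.

Following Charikar et al. [6], we select separated cities as centers. Each center has a *core* that holds most of its fractional service. The number of facilities in a core is then adjusted to complement the number that its center obtains from outside. This coupling, together with dependent rounding under signed weights, also appears in [13], and a similar coupling appears in [3].

Two observations give the optimal rate. The adjustment closes any given facility with probability only $O(1/\sqrt r)$. Moreover, a city is exposed to fluctuations of size $\sqrt r$ only over a range of radii comparable to its average connection distance. As a result, a constant separation between centers suffices at every accuracy.

Surplus facilities can usually be closed at random, by a matching argument from [11, 17]. Otherwise the instance is *rigid*. Separate treatment of such instances is familiar from $k$-median [7]. We show that a rigid instance splits, up to a factor $1+O(1/\sqrt r)$, into a problem with exactly $r$ facilities per core and an unbounded knapsack problem. The knapsack accounts for the gap in the star example and can be solved exactly.

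### 1.3. Our results.

For $r$-uniform FTKFA with $r\ge25$, we obtain a randomized $(1+O(1/\sqrt r)+\varepsilon)$-approximation (Theorem 3.6). Its running time is $n_f^{O(1/\varepsilon)}$ times a polynomial in $r$ and the input size. If all opening costs are equal, for example zero, both $\varepsilon$ and the factor $n_f^{O(1/\varepsilon)}$ disappear. The hidden constant is absolute but large, so the improvement over 4 concerns large $r$.

Put $p_s=s^se^{-s}/s!\sim1/\sqrt{2\pi s}$. Theorem 4.2 shows that, for all fixed $r,s\ge1$, it is NP-hard to beat

- $1+2p_r$ on $r$-uniform instances;
- $1+p_s$ when requirements lie in $\{r,r+s\}$;
- an absolute constant above 1 on $r$-uniform instances with at most one facility per site.

Section 2 presents the rounding, section 3 restores the budget, and section 4 proves the lower bounds. Section 5 lists remaining questions.

## 2. Rounding with a small surplus.

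In sections 2 and 3 the instance is $r$-uniform with $r\ge25$. No site needs more than $r$ facilities, so we assume $r\le k\le rn_f$. All constants in $O(\cdot)$ are absolute.

### 2.1. Problem formulation.

An *allocation* is a vector $y\in\mathbb R_{\ge0}^{\mathcal F}$ with $|y|=\sum_iy_i\ge r$. Let $B(j,t)$ be the set of sites within distance $t$ of $j$. Connecting $j$ to its nearest $r$ units of $y$ costs

$$C_j(y)=\int_0^\infty\big(r-y(B(j,t))\big)^+dt.\tag{2.1}$$

Write $C(y)=\sum_jC_j(y)$, $f(y)=\sum_if_iy_i$, and $\mathrm{cost}(y)=f(y)+C(y)$. Let $\varphi(y)$ be the largest $f_i$ with $y_i$ nonintegral, or 0 if there is none. Fix an optimal integral allocation $O$.

**The initial solution.** We need an allocation $y^*$ with

$$|y^*|\le k,\qquad \mathrm{cost}(y^*)\le OPT,\qquad 2\varphi(y^*)\le\varepsilon\, OPT.\tag{2.2}$$

If $O$ has fewer than $\lceil2/\varepsilon\rceil$ facilities, enumeration finds it. Otherwise guess its $\lceil2/\varepsilon\rceil$ most expensive facilities. The cheapest of them has cost $\tau\le\varepsilon OPT/2$, and the guess determines $O_i$ whenever $f_i>\tau$. Fix these coordinates and solve the linear relaxation of (1.1). The solution satisfies (2.2). We analyze the correct guess.

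If all opening costs are equal, each is at most $OPT/r$. Then (2.2) holds with $\varepsilon=2/r$ without any guessing.

**Centers and cores.** Put $\bar c_j=C_j(y^*)/r$, and scan the cities by nondecreasing $\bar c_j$. If an existing center lies within $16\bar c_j$ of $j$, let $v(j)$ be such a center. Otherwise $j$ becomes a center and $v(j)=j$. Let $m$ be the number of centers and $\ell_j=d(j,v(j))$. For a center $v$, define

- $w_v$, the number of cities with $v(j)=v$;
- $\Delta_v$, the distance to the nearest other center, and $g_v=w_v\Delta_v$;
- the core $G_v=\{i\in\mathcal F:d(i,v)<\Delta_v/2\}$;
- $s_v$, a cheapest site in $B(v,2\bar c_v)$.

The cores are disjoint. These objects stay fixed from now on. For any allocation $y$, put

$$\delta_v(y)=(r-y(G_v))^+,\qquad X(y)=\sum_v\delta_v(y),\qquad\Gamma(y)=\sum_vg_v\delta_v(y).$$

If $m=1$, then $\Delta_v=\infty$, $G_v=\mathcal F$ and $\delta_v=0$, and we read $\infty\cdot0$ as 0. Finally, let

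$$\Lambda=\sum_j\ell_j+\sum_v\big(w_vd(v,s_v)+f_{s_v}\big).$$

LEMMA 2.1. *We have $s_v\in G_v$, $\delta_v(y^*)\le r/8$, and $\Lambda\le18\,OPT/r$. Every allocation with $C(y)\le OPT$ satisfies $\Gamma(y)\le38\,OPT$.*

*Proof.* The scan ensures $\Delta_v>16\bar c_v$. Thus $B(v,2\bar c_v)\subseteq G_v$, and by Markov's inequality this ball has $y^*$-mass at least $r/2$. Hence $\sum_vf_{s_v}\le2f(y^*)/r$. Also $\ell_j+d(v(j),s_{v(j)})\le18\bar c_j$. This bounds $\Lambda$.

By (2.1), $\delta_v(y)\Delta_v/2\le C_v(y)$. For $y=y^*$ this gives $\delta_v\le r/8$. Since $C_{v(j)}(y)\le C_j(y)+r\ell_j$, it also gives $\Gamma(y)\le2(C(y)+r\Lambda)$. ∎

### 2.2. The algorithm.

We use the following standard form of dependent rounding [5, 16].

LEMMA 2.2. *Given $z\in[0,1]^N$ and positive weights $\beta_p$, one can sample in polynomial time a vector $Z\in[0,1]^N$ with at most one fractional coordinate such that $\sum\beta_pZ_p=\sum\beta_pz_p$, $E[Z]=z$, and $E[\prod_{p\in T}Z_p]\le\prod_{p\in T}z_p$ for every index set $T$.*

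*Proof.* While two coordinates $p,p'$ are fractional, add $t/\beta_p$ to the first and $-t/\beta_{p'}$ to the second. Here $t$ is one of the two extreme feasible values, chosen so that $E[t]=0$. One coordinate becomes integral. Every product of coordinates is a concave function of $t$, so its expectation does not increase. ∎

Let $y$ be any allocation with $\delta_v=\delta_v(y)\le r/8$ for all $v$. Split each $y_i$ into $\lfloor y_i\rfloor$ *pieces* of mass 1 and at most one piece of smaller positive mass. Write $y_p$ for the mass of piece $p$. A piece belongs to a set of sites if its site does.

Assign each center $v$ greedily to its nearest $r$ units, taking $x_{pv}\le y_p$ from piece $p$. Because $G_v$ is a ball around $v$, we have $\sum_{p\notin G_v}x_{pv}=\delta_v$. Define

$$a_{pv}=x_{pv}/y_p,\qquad b_p=1-\sum_va_{pv},\qquad h=\lceil r/2\rceil.$$

Then $\sum_pb_py_p=|y|-rm$. The weight $b_p$ is the net effect of $p$ on the budget: opening it uses one facility, and each center that uses it needs one fewer elsewhere.

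> **ALGORITHM 1. Rounding with adjustment.**
>
> (1) Apply Lemma 2.2 to the masses $y_p$ with weights $|b_p|$, once on $\{p:b_p>0\}$ and independently on $\{p:b_p<0\}$. Round each remaining piece by an independent coin of mean $y_p$. Call the result $Z$. Open one facility for each piece with $Z_p>0$.
>
> (2) Apply Lemma 2.2 with unit weights to the vector $(a_{pv}Z_p)_{p,v}$. Round its fractional coordinate, if any, by a coin of that mean. Call the result $\xi$. Center $v$ *claims* the open pieces $S_v=\{p:\xi_{pv}=1\}$.
>
> (3) For each center $v$, let $n_v=|S_v\cap G_v|$ and $n'_v=\max\{h,\ r-|S_v\setminus G_v|\}$. If $n_v>n'_v$, close a uniformly random set of $n_v-n'_v$ pieces of $S_v\cap G_v$. Otherwise open $n'_v-n_v$ new facilities at $s_v$.
>
> (4) Return the resulting integral allocation $Y$.

Every core keeps at least $h$ facilities, and $n'_v=r$ if $m=1$. So $|Y|\ge r$.

### 2.3. Analysis.

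Apply Lemma 2.2 first to step (2), conditionally on $Z$, and then to step (1). This gives $E[\xi_{pv}]=x_{pv}$. It also shows that, if $\eta$ is $Z_p$ or $\xi_{pv}$, then for every center $u$ and every set $T$ of pieces not containing $p$,

$$E\Big[\eta\prod_{p'\in T}\xi_{p'u}\Big]\le E[\eta]\prod_{p'\in T}x_{p'u}.\tag{2.3}$$

The variables $Z_p$ lie in $[0,1]$ and have nonpositive covariances. The same holds for the variables $\xi_{pv}$ with $v$ fixed. In either family, therefore, a sum with coefficients in $[0,1]$ has variance at most its mean.

LEMMA 2.3. *Let $A_v$ be the number of facilities added for $v$ in step (3), and let $\chi_p$ indicate that piece $p$ is closed there. Then $E[A_v]\le2\sqrt r$. For $\eta\in\{Z_p,\xi_{pv}\}$, we have $E[\eta\chi_p]\le4E[\eta]/\sqrt r$.*

*Proof.* We have $A_v\le(h-n_v)^++(r-|S_v|)^+$. Here $E[n_v]=r-\delta_v\ge h$ and $E|S_v|=r$, and both variances are at most $r$. This proves the first claim.

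A piece outside all cores is never closed. Let $p\in G_u$ and $N=|S_u\setminus\{p\}|$. Given $Z$ and $\xi$, piece $p$ is closed with probability at most $(|S_u|-r)^+/h\le(N+1-r)^+/h$. Put $\theta=1/\sqrt r$. Expanding $e^{\theta N}=\prod_{p'\ne p}(1+(e^\theta-1)\xi_{p'u})$ and using (2.3), we get

$$E[\eta e^{\theta N}]\le E[\eta]e^{(e^\theta-1)r}\le E[\eta]e^{\theta r+1}.$$

Since $t^+\le e^{\theta t-1}/\theta$, it follows that

$$E[\eta(N+1-r)^+]\le E[\eta]e^\theta/\theta\le2\sqrt r\,E[\eta].$$

Dividing by $h\ge r/2$ completes the proof. ∎

LEMMA 2.4. $E[(|Y|-|y|)^+]\le3+X(y)/r$.

*Proof.* Put $D_v=(|S_v\setminus G_v|-(r-h))^+$, so that $n'_v-n_v=r-|S_v|+D_v$. Step (1) opens at most $\sum_pZ_p+2$ facilities, and $\sum_v|S_v|\ge\sum_{p,v}a_{pv}Z_p-1$. Since step (1) preserves the sum weighted by $b_p$,

$$|Y|\le\sum_pb_pZ_p+rm+3+\sum_vD_v=|y|+3+\sum_vD_v.$$

The variable $|S_v\setminus G_v|$ has mean $\delta_v$ and variance at most $\delta_v$, while $r-h-\delta_v\ge r/4$. The inequality $(t-r/4)^+\le t^2/r$ now gives $E[D_v]\le\delta_v/r$. ∎

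LEMMA 2.5. *For a city $j$ with center $v$,*

$$E[C_j(Y)]\le C_j(y)+10\sqrt r\,\ell_j+2\sqrt r\,d(j,s_v)+\frac{4\delta_v}{\sqrt r}\Big(\ell_j+\frac32\Delta_v\Big).$$

*Proof.* Let $\rho$ be the largest distance from $v$ to a piece with $x_{pv}>0$. We bound the integrand of (2.1) for $B=B(j,t)$ in two ways.

*Case 1: $\rho-\ell_j\le t<\rho+\ell_j$.* Choose coefficients $\lambda_p\in[0,1]$ for $p\in B$ with $\sum\lambda_py_p=\min\{r,y(B)\}$. Then

$$Y(B)\ge\sum_{p\in B}\lambda_pZ_p-\sum_{p\in B}\lambda_pZ_p\chi_p.$$

The first sum has mean $\min\{r,y(B)\}$ and variance at most $r$. The second has mean at most $4\sqrt r$ by Lemma 2.3. Hence

$$E(r-Y(B))^+\le(r-y(B))^++5\sqrt r.$$

This case covers an interval of length at most $2\ell_j$.

*Case 2: all other $t$.* If $t<\rho-\ell_j$, every piece of $B$ is at distance less than $\rho$ from $v$ and is fully used by $v$. So $E|S_v\setminus B|=r-y(B)$. If $t\ge\rho+\ell_j$, then $S_v\subseteq B$. Either way, $E|S_v\setminus B|\le(r-y(B))^+$.

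After its own adjustment, $v$ holds $n'_v+|S_v\setminus G_v|\ge r$ facilities. Other centers close some number $Q_v$ of them, all outside $G_v$. By Lemma 2.3, $E[Q_v]\le4\delta_v/\sqrt r$. Counting those that remain open in $B$, we obtain

$$(r-Y(B))^+\le|S_v\setminus B|+A_v\mathbf 1[s_v\notin B]+Q_v.$$

The middle term contributes at most $2\sqrt r\,d(j,s_v)$ to the expected integral.

If $m=1$, then $Q_v=0$. Otherwise let $u$ be a nearest other center to $v$. Since $\Delta_u\le\Delta_v$, the ball $B$ contains $G_u\cup G_v$ once $t\ge\ell_j+3\Delta_v/2$. From that radius on, $Y(B)\ge2h\ge r$ and the integrand vanishes. Integrating up to that radius proves the lemma. ∎

THEOREM 2.6. *If $\delta_v(y)\le r/8$ for all $v$, Algorithm 1 satisfies*

$$E[\mathrm{cost}(Y)]\le\mathrm{cost}(y)+2\varphi(y)+13\sqrt r\,\Lambda+6\Gamma(y)/\sqrt r.$$

*Call $y$* balanced *if it has mass exactly $r$ in each core and none elsewhere. In that case $Y$ is balanced and $E[\mathrm{cost}(Y)]\le\mathrm{cost}(y)+13\sqrt r\,\Lambda$.*

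*Proof.* At most two coordinates of $Z$ are fractional, and they come from sites where $y$ is nonintegral. Thus $E[f(Y)]\le f(y)+2\varphi(y)+2\sqrt r\sum_vf_{s_v}$. Add Lemma 2.5 over all cities, using $\delta_v\le r/8$ and $d(j,s_v)\le\ell_j+d(v,s_v)$.

If $y$ is balanced, each center uses exactly its own core. Then $\Gamma(y)=0$ and all $b_p=0$, so $Z$ is integral and the term $2\varphi(y)$ is not needed. Each $S_v$ consists of all open pieces of $G_v$, and $n'_v=r$. ∎

## 3. Meeting the budget exactly.

Put $q=\lceil\sqrt r\rceil$, so that $2q\le r/2$. Call the instance *rigid* if

$$|k-rm|<q\qquad\text{and}\qquad g_v>OPT/q\ \text{ for every center }v.$$

The algorithm need not recognize this condition, since it will try the procedures for both cases.

### 3.1. Instances that are not rigid.

Extend the notation $C(M)$ to any multiset $M$ of at least $r$ points of the metric. The next lemma adapts the matching argument of [11, 17].

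LEMMA 3.1. *Let $Y$ be an integral allocation and $M$ a multiset with $r\le|M|<k$. One can close $(|Y|-k)^+$ facilities of $Y$ at an expected additional cost of at most*

$$\frac{2(|Y|-k)^+}{k-|M|}\,C(M).$$

*Proof.* Assume $|Y|>k$. Let the points $z\in M$ in turn reserve their nearest unreserved facility $\pi(z)$ of $Y$. Close a uniformly random set of $|Y|-k$ unreserved facilities. Each is closed with probability at most $(|Y|-k)/(k-|M|)$.

Fix a city $j$, and let $Y_j$ and $M_j$ be its $r$ nearest members of $Y$ and $M$. If $t$ members of $Y_j$ are unreserved, then at least $t$ points $z\in M_j$ have $\pi(z)\notin Y_j$. Give each unreserved $o\in Y_j$ a different such point $z$, and let $j$ use $\pi(z)$ if $o$ is closed. The $r$ facilities used by $j$ remain distinct. As $z$ preferred $\pi(z)$ to $o$,

$$d(j,\pi(z))\le d(j,z)+d(z,o)\le2d(j,z)+d(j,o).$$

Summing over $o$ and $j$ gives the bound. ∎

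LEMMA 3.2. *If the instance is not rigid, Algorithm 1 applied to $y^*$, followed by Lemma 3.1 with one of three computable multisets $M$, gives a feasible solution of expected cost at most $(1+\varepsilon+O(1/\sqrt r))OPT$.*

*Proof.* By (2.2), Lemma 2.1 and Theorem 2.6, the output $Y$ of Algorithm 1 meets the cost bound. Put $X=X(y^*)$. Then $k\ge rm-X$, and Lemma 2.4 gives $E(|Y|-k)^+\le3+X/r$. It suffices to find $M$ with

$$C(M)=O(OPT)\qquad\text{and}\qquad k-|M|\ge\tfrac12\max\{q,X\}.\tag{3.1}$$

Indeed, the expected additional cost in Lemma 3.1 is then $O(OPT/q)$.

We place $r-z_v$ points at each center $v$, for integers $0\le z_v\le r/2$. A city can use the points at its center $v$ and $z_v$ points at the nearest other center. So $C(M)\le r\Lambda+\sum_vz_vg_v$, where $r\Lambda\le18\,OPT$. There are three cases.

1. *$X\ge q$.* Round the numbers $2\delta_v(y^*)$ to integers $z_v$ with sum $\lfloor2X\rfloor$, rounding up the nonintegral ones with smallest $g_v$. Then $z_v\le r/4+1\le r/2$ and $\sum z_vg_v\le2\Gamma(y^*)$. Also $k-|M|\ge\lfloor2X\rfloor-X\ge X/2$.
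2. *$X<q$ and $k\ge rm+q$.* Take $z=0$.
3. *$X<q$ and $\min_vg_v\le OPT/q$.* Take $z_v=2q$ at a minimizing center and 0 elsewhere. Then $\sum z_vg_v\le2\,OPT$ and $k-|M|\ge2q-X>q$.

Cases 1 and 3 occur only if $m\ge2$. Each case gives (3.1). If none applies, then $rm-q<k<rm+q$ and all $g_v>OPT/q$, so the instance is rigid. ∎

### 3.2. The algorithm for rigid instances.

A *star* $(i,T)$ consists of a site $i$ and a set $T$ of at least two centers. Applying it means opening one facility at $i$ and closing one in each core $G_v$ with $v\in T$. Its *saving* is $|T|-1$, and its *price* is $f_i+\sum_{v\in T}w_vd(i,v)$.

> **ALGORITHM 2. Allocation when $|k-rm|<q$.**
>
> (1) Find a cheapest balanced fractional allocation by linear programming, ignoring $k$ and the guess of section 2.1. Round it by Algorithm 1 to a balanced integral allocation $Y^\circ$.
>
> (2) Put $D=(rm-k)^+$. Find a multiset of stars with total saving exactly $D$ and minimum total price $\Pi$.
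>
> (3) Apply these stars, closing only facilities of $Y^\circ$, and return the result $Y$.

For a given site and saving, the cheapest star takes the centers with smallest $w_vd(i,v)$. Step (2) is therefore an unbounded knapsack problem with target $D<q$, which dynamic programming solves. It is feasible, because $D>0$ implies $m\ge2$.

At most $D<r$ stars are used, so no core runs out of facilities. The output has $\min\{rm,k\}$ facilities and is feasible.

### 3.3. Analysis.

Prices treat each city as if it stood at its center. Accordingly, define

$$\mathrm{cost}'(Y)=f(Y)+\sum_vw_vC_v(Y).$$

This may differ from $\mathrm{cost}(Y)$ by a constant multiple of $OPT$. The difference, however, changes slowly with $Y$.

LEMMA 3.3. *For integral allocations $Y,Y'$,*

$$\mathrm{cost}(Y)-\mathrm{cost}(Y')\le\mathrm{cost}'(Y)-\mathrm{cost}'(Y')+2\Lambda\|Y-Y'\|_1.$$

*Proof.* Adding a facility at $i$ to an integral allocation lowers $C_j$ by $(\rho_j-d(i,j))^+$, where $\rho_j$ is the distance from $j$ to its $r$th nearest facility. Replacing $j$ by $v(j)$ changes each of $\rho_j$ and $d(i,j)$ by at most $\ell_j$. So one addition changes $\mathrm{cost}-\mathrm{cost}'$ by at most $2\sum_j\ell_j\le2\Lambda$. The coordinatewise maximum of $Y$ and $Y'$ is reached from the two by $\|Y-Y'\|_1$ additions in total. ∎

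LEMMA 3.4. *If the instance is rigid, there is a balanced integral allocation $O^\circ$ with $\mathrm{cost}(O^\circ)+\Pi\le OPT+O(q\Lambda)$.*

*Proof.* Lemma 2.1 gives $\Gamma(O)\le38\,OPT$, so rigidity implies $X(O)\le38q$.

Let $O_v$ consist of the $r$ facilities of $O$ nearest to center $v$. Exactly $\delta_v(O)$ of them lie outside $G_v$. For a facility $o$, let $T_o=\{v:o\in O_v\}$. Call $o$ *regular* if $T_o=\{v\}$ and $o\in G_v$ for some $v$, and *irregular* otherwise. Let $J$ be the number of irregular facilities, and let $I$ be the sum of $|T_o|$ over them.

An irregular $o$ lies outside the cores of at least half the centers in $T_o$. Hence $I\le2X(O)\le76q$. There are exactly $rm-I$ regular facilities, so

$$J=|O|-rm+I\le77q.$$

Form $O^\circ$ by replacing each irregular $o$ with one facility at $s_v$ for every $v\in T_o$. Then $O^\circ$ is balanced, and $\|O^\circ-O\|_1\le I+J$.

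The irregular facilities with $|T_o|\ge2$ define stars whose total saving is at least $I-J=rm-|O|\ge rm-k$. Shrinking or discarding stars reduces the saving to exactly $D$ without raising the price. Thus

$$\Pi\le\sum_{o\text{ irregular}}\Big(f_o+\sum_{v\in T_o}w_vd(o,v)\Big).$$

The right side is exactly the contribution of the irregular facilities to $\mathrm{cost}'(O)$. The regular facilities contribute equally to $\mathrm{cost}'(O)$ and $\mathrm{cost}'(O^\circ)$. Each of the $I$ replacements contributes $f_{s_v}+w_vd(v,s_v)\le\Lambda$ to the latter. Therefore $\mathrm{cost}'(O^\circ)+\Pi\le\mathrm{cost}'(O)+I\Lambda$, and Lemma 3.3 completes the proof. ∎

LEMMA 3.5. *On a rigid instance, Algorithm 2 has expected cost at most $(1+O(1/\sqrt r))OPT$.*

*Proof.* In $Y^\circ$, each center uses the $r$ facilities of its own core. In $Y$, it can replace each closed facility by the new facility of the corresponding star. Hence $\mathrm{cost}'(Y)\le\mathrm{cost}'(Y^\circ)+\Pi$.

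Step (3) opens at most $D$ facilities and closes at most $2D$. By Lemma 3.3, Theorem 2.6 and Lemma 3.4, in this order,

$$
\begin{aligned}
E[\mathrm{cost}(Y)]&\le E[\mathrm{cost}(Y^\circ)]+\Pi+6q\Lambda\\
&\le\mathrm{cost}(O^\circ)+\Pi+19q\Lambda\le OPT+O(q\Lambda).
\end{aligned}
$$

Finally, $q\Lambda=O(OPT/\sqrt r)$ by Lemma 2.1. ∎

**Approximation factor.** For every guess in section 2.1, run Algorithm 1 followed by Lemma 3.1 with each of the three multisets of Lemma 3.2 that satisfies $r\le|M|<k$. Also run Algorithm 2 if $|k-rm|<q$. Return the cheapest feasible allocation found. Lemmas 3.2 and 3.5 give the main result.

THEOREM 3.6. *There is an absolute constant $c_0$ with the following property. For $r\ge25$ and $0<\varepsilon\le1$, metric $r$-uniform FTKFA has a randomized $(1+c_0/\sqrt r+\varepsilon)$-approximation whose running time is $n_f^{O(1/\varepsilon)}$ times a polynomial in $r$ and the input size. If all opening costs are equal, the ratio $1+c_0/\sqrt r$ is attained in time polynomial in $r$ and the input size.*

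## 4. Lower bounds.

### 4.1. Covering with repeated sets.

The constant $p_s$ governs the hardness of maximum multicoverage [1, 2]. We need a version in which a set may be chosen repeatedly. The reduction follows Feige [8] and Barman, Fawzi, and Fermé [1].

An instance of *$\kappa$-ary label cover* is a regular $\kappa$-uniform hypergraph $(V,E)$ with ordered edges and maps $\pi_{e,v}:\Sigma_1\to\Sigma_2$ for $v\in e$. A labeling $\sigma:V\to\Sigma_1$ satisfies $e$ *strongly* if all projections $\pi_{e,v}(\sigma(v))$ agree, and *weakly* if two of them agree.

Fix $\kappa\ge2$, $\delta>0$, and a sufficiently large constant $|\Sigma_2|$. It is NP-hard to distinguish instances in which some labeling strongly satisfies every edge from those in which no labeling weakly satisfies more than a $\delta$ fraction [1, Proposition 3.2].

LEMMA 4.1. *Fix $s\ge1$ and $\eta>0$. Given a set system on $U$ and an integer $K\le\eta|U|$, it is NP-hard to distinguish the following cases.*

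- *Yes: some $K$ sets cover $U$.*
- *No: every multiset of at most $sK$ sets satisfies $\sum_{u\in U}(s-N_u)^+\ge(p_s-\eta)s|U|$, where $N_u$ counts the chosen sets containing $u$, with multiplicity.*

*Proof.* Let $U=E\times[\kappa]^{\Sigma_2}$ and $K=|V|$. For $v\in V$ and $\beta\in\Sigma_1$, the set $F_{v,\beta}$ contains $(e,\omega)$ if $v\in e$ and $\omega(\pi_{e,v}(\beta))$ is the position of $v$ in $e$. A strongly satisfying labeling gives a cover by $K$ sets. Also $|U|\ge\kappa^2|E|\ge\kappa K$.

Now take a no-instance and a multiset of at most $sK$ sets. Let $n_e$ count the chosen sets belonging to vertices of $e$. By regularity, the average of $n_e$ is at most $s\kappa$.

For a constant $L$, call $e$ *bad* if $n_e>L$, or if chosen sets at two different vertices of $e$ have the same projection. Label each vertex by a uniformly random one of its chosen labels, if it has any. A bad edge with $n_e\le L$ is then weakly satisfied with probability at least $L^{-2}$. So the fraction of bad edges is at most $\zeta=s\kappa/L+\delta L^2$.

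For an edge $e$ that is not bad and a uniformly random $\omega$, we have $N_{(e,\omega)}=\sum_{\gamma\in\Sigma_2}\mu_\gamma W_\gamma$. Here $\mu_\gamma$ counts the chosen sets with projection $\gamma$, and the $W_\gamma$ are independent coins of mean $1/\kappa$. By Jensen's inequality, replacing $\mu W$ with a sum of $\mu$ independent copies of $W$ cannot increase the expectation of a convex function. Hence

$$E_\omega(s-N_{(e,\omega)})^+\ge\psi(n_e),\qquad\text{where }\psi(n)=E\big(s-\mathrm{Bin}(n,1/\kappa)\big)^+.$$

The difference $\psi(n)-\psi(n+1)=\Pr[\mathrm{Bin}(n,1/\kappa)<s]/\kappa$ is nonnegative and nonincreasing. Thus $\psi$ is nonincreasing and convex, and it is at most $s$. The average of $(s-N_u)^+$ over $U$ is therefore at least $\psi(s\kappa)-s\zeta$.

As $\kappa\to\infty$, we have $\psi(s\kappa)\to E(s-\mathrm{Poisson}(s))^+=sp_s$. Choose $\kappa\ge1/\eta$ large, then $L$ large, and then $\delta$ small. ∎

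### 4.2. The reductions.

THEOREM 4.2. *There is an absolute constant $c_1>0$ such that, for all fixed $r,s\ge1$ and even with zero opening costs, it is NP-hard to approximate metric FTKFA within any constant smaller than*

1. *$1+2p_r$, on $r$-uniform instances;*
2. *$1+p_s$, on instances with requirements in $\{r,r+s\}$;*
3. *$1+c_1$, on $r$-uniform instances with the additional constraints $y_i\le1$.*

*Proof.* We use the usual metric of a set system. Two distinct sets, or two distinct elements, are at distance 2. An element is at distance 1 from the sets containing it and 3 from the other sets. There is one site at each set. The sites placed at elements in parts 2 and 3 adapt a gadget of Rybicki and Byrka [14].

*Part 1.* Use Lemma 4.1 with $s=r$. Put a city at each element and let $k=rK$. City $u$ pays $r+2(r-N_u)^+$. In the yes case, $r$ copies of a cover cost $r|U|$. In the no case, every solution costs at least $(1+2p_r-2\eta)r|U|$.

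*Part 2.* Use Lemma 4.1 with parameter $s$. At each element put one site, one city of requirement $r+s$, and $2s|U|$ cities of requirement $r$. Let $k=r|U|+sK$. In the yes case, open $r$ facilities at each element and $s$ copies of a cover. This costs $s|U|$.

In the no case, if some element has fewer than $r$ facilities, the cost is at least $2s|U|$. Otherwise element $u$ has $r+e_u$ facilities with $e_u\ge0$ and $\sum e_u\le sK$, and at most $sK$ facilities stand at sets. By (2.1), the city of requirement $r+s$ at $u$ pays at least

$$(s-e_u)^++(s-e_u-N_u)^+\ge s+(s-N_u)^+-2e_u.$$

The total is at least $(1+p_s-3\eta)s|U|$.

*Part 3.* The gap hardness of bounded-degree vertex cover [18, Chapter 29] gives a constant $c_1>0$ for which it is NP-hard to distinguish $\mathrm{vc}\le K$ from $\mathrm{vc}\ge K+c_1|E|$. Here $\mathrm{vc}$ is the minimum size of a vertex cover of a graph with edge set $E$.

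Regard the vertices as sets and the edges as elements. At each element put one city and $r-1$ sites, and let $k=(r-1)|E|+K$. If $\mathrm{vc}\le K$, there is a solution of cost $|E|$.

In any solution, let $e_u$ count the unopened sites at element $u$. At most $K+\sum e_u$ vertex sites are open, so at least $\mathrm{vc}-K-\sum e_u$ edges are uncovered. City $u$ pays at least $1+e_u$, and at least one more if $u$ is uncovered. The total is at least $|E|+\mathrm{vc}-K$, which is at least $(1+c_1)|E|$ in the second case. ∎

Taking $\varepsilon=1/\sqrt r$ in Theorem 3.6 and combining it with part 1, we obtain the following.

COROLLARY 4.3. *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For fixed $r$, let $\lambda_r$ be the infimum of the ratios achievable in randomized polynomial time for metric $r$-uniform FTKFA. Then $\lambda_r=1+\Theta(1/\sqrt r)$ as $r\to\infty$.*

## 5. Discussion.

### 5.1. The leading constant.

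Our bounds determine the order of $\lambda_r-1$ but not its leading constant. The proof gives a value of $c_0$ in the thousands, while the lower bound has constant $\sqrt{2/\pi}$. For $r=1$ and zero opening costs, the bound $1+2p_1=1+2/e$ is exact by [13]. We do not know whether $1+2p_r$ is exact for every $r$.

### 5.2. Several requirements.

Without a budget, a large minimum requirement suffices for a ratio near 1 [14]. Part 2 of Theorem 4.2 shows that, with a budget, the differences between requirements must be large as well. The natural next case is that all requirements are multiples of a large integer. Cores of different requirements can then be nested, and our adjustment step no longer applies. We leave this case open.
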